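# Convergence and nonconvergence of projection pursuit density approximations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huber (1981) asserted that projection pursuit approximations to a density with a Gaussian convolution factor converge uniformly and in $L_1$. No proof of this at full strength is possible: we construct a standardized density of this kind in $R^5$ for which uniform convergence fails. We also derive three positive results from one elementary inequality.

- Convergence in maximum marginal relative entropy implies weak convergence, as Huber showed.
- For densities with a Gaussian factor and finite second moments, his full conclusion holds if part of the smoothing is postponed until after the pursuit.
- For positive densities with finite initial relative entropy, the unmodified method converges in relative entropy and in $L_1$, provided the suprema of its correction factors grow at most polynomially.

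The $L_1$ assertion without this proviso is left undecided.

## 1. Does projection pursuit converge uniformly?

For a density $f$ on $R^p$ and a unit vector $a$, let $f_a$ be the density of $a^Tx$. Put
$$E(f,g)=\int f\log(f/g),\qquad E^*(f,g)=\sup_aE(f_a,g_a).$$
Write $\varphi_\sigma$ for the density of $N(0,\sigma^2I)$, and $\varphi=\varphi_1$. A density is *standardized* if it has mean $0$ and covariance $I$.

Projection pursuit (Huber 1981; 1985, Section 14; Friedman, Stuetzle and Schroeder 1984) starts from a density $g_0$ and corrects one marginal at a time:
$$g_k(x)=g_{k-1}(x)h_k(a_k^Tx),\qquad h_k=f_{a_k}/(g_{k-1})_{a_k}.\tag{1.1}$$
We call this a *run* if, for a fixed $\theta\in(0,1]$,
$$\delta_k:=E(f_{a_k},(g_{k-1})_{a_k})\ge\theta E^*(f,g_{k-1}).$$
The run is *exact* if $\theta=1$. For any directions, taking logarithms in (1.1) gives
$$E(f,g_0)=\delta_1+\dots+\delta_k+E(f,g_k).\tag{1.2}$$
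Hence $\sum_kE^*(f,g_k)<\infty$ in every run with $E(f,g_0)<\infty$.

Huber's report has two convergence statements. Proposition 7.1 says that $E^*$-convergence implies weak convergence. The principal one, which closes his Section 7 and is later cited as Proposition 7.5, says that $g_k\to f$ uniformly and in $L_1$ whenever $f=\bar f*\varphi_\sigma$ for a density $\bar f$. There $f$ is standardized and $g_0=\varphi$.

The argument for the latter assumes that (1.1) preserves the factor $\varphi_\sigma$. It need not. Take $f=N(0,I_2)$ and correct the first marginal of a centered normal density as follows:
$$\text{covariance }\begin{pmatrix}2&1\\1&2\end{pmatrix}\quad\text{becomes}\quad\begin{pmatrix}1&1/2\\1/2&7/4\end{pmatrix}.$$
The least eigenvalue drops from $1$ to $3/4$, so the factor is lost when $3/4<\sigma^2<1$. The gap cannot be filled.

**Proposition 1.1.** *There are a standardized density $f=\bar f*\varphi_\sigma$ on $R^5$, with $\bar f$ a density and $\sigma>0$, and a number $\theta_0<1$, such that no run from $g_0=\varphi$ with $\theta\ge\theta_0$ converges uniformly to $f$. Exact runs exist for this $f$.*

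Section 2 gives the short proofs of what can be retained. Sections 3–5, which are independent of it, prove Proposition 1.1. I know of no earlier counterexample.

We use none of Huber's lemmas. Besides the theorems of Lévy, Scheffé and Brouwer, we use the fact that $E$ is jointly lower semicontinuous under weak convergence (Posner 1975).

The closest precedent for Proposition 2.4 is Jones (1987), on projection pursuit regression. From him comes the idea of testing all past corrections against the present error at a well chosen time. The update (1.1) is a form of iterative proportional fitting, studied for finitely many constraints by Rüschendorf (1995) and Eckstein and Lakhal (2025), among others. Touboul (2010) treats variants of Huber's method under additional hypotheses.

## 2. Short proofs of convergence

The following is a form of the classical Gibbs variational inequality.

**Lemma 2.1.** *If $w\ge-1/2$ is a function of $a^Tx$ and $\int fw^2<\infty$, then*
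$$\int fw-\int gw\le E^*(f,g)+\int fw^2.$$
*With $E$ in place of $E^*$, the function $w$ may depend on all of $x$.*

*Proof.* Put $z=(1+w)g_a/f_a$ in $\log z\le z-1$, integrate against $f_a$, and use $\log(1+w)\ge w-w^2$. For the second assertion, omit the subscripts. ∎

**Proposition 2.2** (Huber's Proposition 7.1). *For any densities, $E^*(f,g_n)\to0$ implies $g_n\to f$ weakly.*

*Proof.* Let $u$ be $\cos(\xi^Tx)$ or $\sin(\xi^Tx)$. Taking $w=\pm\tau u$ with $0<\tau\le1/2$ gives $|\int(f-g_n)u|\le\tau+E^*(f,g_n)/\tau$. So the characteristic functions converge. ∎

In the same way, $u=\operatorname{sign}(f-g_n)$ shows that $E(f,g_n)\to0$ implies $L_1$ convergence. Pinsker's inequality would serve for both purposes.

Huber's conclusion becomes true if the Gaussian factor is kept outside the iteration.

**Proposition 2.3.** *Let $f=\bar f*\varphi_\sigma$ have finite second moments, and put $\tau=\sigma/\sqrt2$. If $g_k$ is a run for the target $\bar f*\varphi_\tau$, started at a normal density, then $g_k*\varphi_\tau\to f$ uniformly and in $L_1$.*

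*Proof.* The target is bounded and has finite second moments, so the initial relative entropy is finite. By (1.2) and Proposition 2.2, $g_k*\varphi_\tau\to f$ pointwise, hence in $L_1$ by Scheffé's theorem. The differences have a common Lipschitz constant $L$. An error $\eta$ at one point therefore forces an error of at least $\eta/2$ on a ball of radius $\eta/(2L)$, so the convergence is uniform. ∎

For the unmodified method we have the following, with no smoothness assumption.

**Proposition 2.4.** *Let $f,g_0$ be positive and $E(f,g_0)<\infty$. If a run satisfies $\sup h_k\le Ck^C$ for some $C$ and all $k$, then $E(f,g_k)\to0$, and hence $g_k\to f$ in $L_1$.*

*Proof.* Put $u_k=\log h_k(a_k^Tx)$. For $k\le n$ we have $u_k\le m_n:=C'\log(n+1)$, where we may take $m_n\ge2$. The inequality $u^2\le(2+u^+)(e^{-u}-1+u)$ gives $\int fu_k^2\le2m_n\delta_k$. Apply Lemma 2.1 to $g_n$ with $w=-\tau u_k/m_n$, $0<\tau\le1/2$, and sum over $k\le n$:
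$$E(g_n,g_0)\le(1+2\tau)\,[E(f,g_0)-E(f,g_n)]+nm_nE^*(f,g_n)/\tau.$$
Since $\sum E^*(f,g_n)<\infty=\sum1/(nm_n)$, the last term tends to $0$ along a subsequence. Weak convergence and lower semicontinuity yield
$$E(f,g_0)\le(1+2\tau)\,[E(f,g_0)-\lim_nE(f,g_n)].$$
Let $\tau\to0$. ∎

## 3. Projection pursuit in the far tails

The counterexample will have mass of order $R^{-5/2}$ at distance $R$, which the method squeezes into a volume of about $R^{-3}$. On this scale densities look like $\exp(-R^2G(x/R))$, and integration over a hyperplane becomes minimization. We first study this limiting procedure.

Let $K,T\subset R^5$ be nonempty and compact, with $0\in K$. Writing $d$ for Euclidean distance, put
$$F(y)=\min\{\tfrac12d(y,K)^2,\ 1+\tfrac12d(y,T)^2\},\qquad G_0(y)=\tfrac12|y|^2.$$
Let $\ell_k(y)$ be any nonzero multiple of $a_k^Ty$, and define
$$F_k(t)=\min_{\ell_k=t}F,\qquad M_k(t)=\min_{\ell_k=t}G_{k-1},\qquad G_k=G_{k-1}+(F_k-M_k)\circ\ell_k.$$
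Explicitly,
$$F_k(t)=\min\Big\{\frac{d(t,\ell_kK)^2}{2|\ell_k|^2},\ 1+\frac{d(t,\ell_kT)^2}{2|\ell_k|^2}\Big\}.\tag{3.1}$$

After subtraction of $t^2/(2|\ell_k|^2)$, the functions $F_k$ and $M_k$ are Lipschitz, with constants at most $\max_{K\cup T}|\ell_k(y)|/|\ell_k|^2$ and $\operatorname{Lip}(G_{k-1}-G_0)/|\ell_k|$ respectively. By induction $G_k-G_0$ is Lipschitz and all minima exist. Also, $G_k$ depends continuously on $(K,T)$, for Hausdorff distance and locally uniform convergence.

Clearly $G_k\ge0$. It vanishes at $y$ exactly when $\ell_k(y)\in\ell_kK$ and $y$ minimizes $G_{k-1}$ on its $\ell_k$-hyperplane. Consequently:

**(Z)** A zero lying in $K$ persists at all later steps. No new zero appears on an $\ell_k$-hyperplane that already contains one.

Call $(K,T)$ *rational* if both sets are finite unions of closed balls with rational centers and positive rational radii, and $0$ is interior to $K$.

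**Lemma 3.1.** *There is a nonempty open set $\mathcal A$ of 14-tuples of directions with the following property. Let $a_1,a_2,\dots$ begin in $\mathcal A$. Then $V=\operatorname{span}(a_3,a_6,a_9,a_{12})$ has dimension 4. Put $v=(\ell_3,\ell_6,\ell_9,\ell_{12})$. For each $k\ge14$ there is a rational pair such that:*

(i) *$G_k-F$ is not a function of $v$ alone.*

(ii) *If $a_k\notin V$, there are a nondegenerate interval $H\subset\ell_kK$, a point $v^*\in R^4$ and $c>0$ with*
$$G_k(y)\ge c\min(1,|v(y)-v^*|)\quad\text{whenever }\ell_k(y)\in H.$$

*Proof.* **Step 1: the configuration.** For small $\varepsilon>0$, let the coefficients of the first 14 forms differ by less than $\varepsilon^4$ from those of
$$\ell_{3j-2}=y_j,\quad\ell_{3j-1}=y_j+\varepsilon y_5,\quad\ell_{3j}=y_j\quad(1\le j\le4),$$
$$\ell_{13}=\varepsilon y_5,\qquad\ell_{14}=y_1+\dots+y_4+\varepsilon y_5.$$
This will define $\mathcal A$ once $\varepsilon$ is fixed. Use $v_j=\ell_{3j}$ and $s=\ell_{13}$ as coordinates, with the maximum norm. Up to forms in $(v,s)$ whose coefficients tend to $0$ with $\varepsilon$,
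$$\ell_{3j-2}=v_j,\quad\ell_{3j-1}=v_j+s,\quad\ell_{14}=\sum v_j+s,\quad G_0=\tfrac12\sum v_j^2+\kappa s^2,$$
where $\kappa=1/(2|\ell_{13}|^2)\to\infty$.

Put $I=[2,8]$, $J=[11/4,13/4]$, $\Sigma(u)=\{u\}\times I$ and $\mathbf3=(3,3,3,3)$. Let $T_j$ be $[0,12]$ with the intervals $(2,4)$ and $(6+j-\frac14,\,6+j+\frac14)$ removed. In the coordinates $(v,s)$, set
$$K^\circ=\{0\}\cup\Sigma(\mathbf3),\qquad T^\circ=\{(te_j,0):t\in T_j,\ 1\le j\le4\}.$$
In Steps 1–3, $o(1)$ refers to $\varepsilon\to0$ and $(K,T)\to(K^\circ,T^\circ)$ in these coordinates, uniformly on bounded sets and over the allowed forms.

By (3.1), $F_{3j-2}$ and $F_{3j}$ tend to $A_j$, and $F_{3j-1}$ tends to $B_j$, where
$$P_j(t)=\min\{\tfrac12t^2,\ 1+\tfrac12d(t,T_j)^2\},$$
$$A_j(t)=\min\{P_j(t),\tfrac12(t-3)^2\},\qquad B_j(t)=\min\{P_j(t),\tfrac12d(t,[5,11])^2\}.$$

The first twelve corrections $F_k-M_k$ are uniformly Lipschitz. For $k\le12$ and bounded $t$, the minimizers defining $M_k(t)$ therefore have bounded $v$ and $s=o(1)$. On $s=0$, by induction, $G_{k-1}$ is within $o(1)$ of a sum of nonnegative functions of the separate $v_i$, each vanishing at $0$. Hence
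$$M_{3j-2}=\tfrac12t^2+o(1),\quad M_{3j-1}=F_{3j-2}+o(1),\quad M_{3j}=F_{3j-1}+o(1).\tag{3.2}$$
These three relations need only $\varepsilon\to0$, and hold uniformly over bounded pairs $(K,T)$. It follows that
$$G_{12}-\kappa s^2\to\sum_j\big[(2A_j-B_j)(v_j)+(B_j-A_j)(v_j+s)\big].\tag{3.3}$$

If $A_j(t)<P_j(t)$, then $t\in[0,12]$, where $P_j\le3/2$. Thus
$$(2A_j-B_j)(t)\ge\min\{0,(t-3)^2-\tfrac32\},$$
with equality at $t=3$. Further, $B_j-A_j\ge-33/32$ everywhere: it vanishes for $t\le0$, it is at least $-1/2$ for $t\ge12$, and $A_j\le33/32$ in between. On $[5,11]$ it is at most $-1$.

So for $s\in I$ and $|v_j-3|\ge1/4$, the $j$th term of (3.3) exceeds its value at $v_j=3$ by at least $1/16-1/32$. Eventually, then, all minimizers of $G_{12}(\cdot,s)$, $s\in I$, lie in $J^4$.

**Step 2: the minimizer does not depend on $s$.** We use "slope" for the almost everywhere derivative of a Lipschitz function of one variable. Bounds on slopes pass to pointwise minima. Locating the nearest points in (3.1) gives the following, with errors $o(1)$, also on $o(1)$-enlargements of the intervals.

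(a) On $J$, both $F_{3j-2}$ and $F_{3j}$ have slope $t-3$.

(b) On $J+I$, both $F_{3j-2}$ and $F_{3j-1}$ have slopes in $[-\frac14,\frac14]$. On compact subsets of $[5,11]\setminus\{6+j\}$, their slopes are $P_j'$ and $0$ respectively.

(c) On $J$, $F_{3j-1}$ is the minimum of a function with slopes $\ge\frac34$ and a function with slopes $\le-\frac34$. These come from the two ends of the gap $(2,4)$.

To transfer this to $M_k$ for $3j-2\le k\le3j$, write
$$M_k(t)=\min_wG_{k-1}(w+te).$$
Here $e$ points along the $v_j$-axis, $\ell_k(e)=1$, and $w$ ranges over points with $\ell_k(w)=0$, bounded $v$ and $s=o(1)$. Along each such line, the corrections from earlier triples have slope $o(1)$, and $G_0$ has slope $t+o(1)$. The forms of the present triple equal $t+o(1)$ and have slope $1+o(1)$. Therefore, in succession:

- $M_{3j-2}$ has slope $t+o(1)$, which cancels that of $G_0$.
- $M_{3j-1}$ satisfies the estimates given for $F_{3j-2}$ in (a) and (b).
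- $M_{3j}$ satisfies (c), because the slopes of $F_{3j-2}$ and $M_{3j-1}$ cancel on $J$.

Thus $M_{3j}$ has a single peak $v_j^*$ in $J$, with slopes of absolute value at least $3/4-o(1)$ on both sides. By (3.2), $v_j^*=3+o(1)$.

On $J^4\times I$, the slope of $G_{12}$ in $v_j$ differs from $2(v_j-3)-M_{3j}'(v_j)$ by at most $1/2+o(1)$. It is therefore negative for $v_j<v_j^*$ and positive for $v_j>v_j^*$. Hence the same point $v^*=v^*(K,T)$ is the unique minimizer of $G_{12}(\cdot,s)$ for every $s\in I$. By uniqueness, it is continuous in $(K,T)$.

**Step 3: comparing different values of $s$.** Suppose $\Sigma(v^*)\subset K$. Then $G_{13}$ vanishes on $\Sigma(v^*)$. Let $S=\{3+j\pm\frac18:1\le j\le4\}$. We claim that
$$\max_{s'\in S}\,[G_{13}(v,s)-G_{13}(v,s')]\ge\tfrac1{10}|v-v^*|\tag{3.4}$$
for $s\in[\frac52,\frac72]$ and $|v-v^*|\le\frac1{100}$.

The bracket vanishes at $v^*$. Since $G_{13}-G_{12}$ depends only on $s$, and the terms $M_{3i}(v_i)$ cancel exactly, Step 2 shows that its slope in $v_i$ is $P_i'(v_i+s')+o(1)$. For $s'=3+j\pm\frac18$ this is $o(1)$ if $i\ne j$, and is within $\frac1{100}+o(1)$ of $\mp\frac18$ if $i=j$. Choosing $j$ to maximize $|v_j-v_j^*|$, and the appropriate sign, proves (3.4).

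**Step 4: choosing the pair.** Take $r>0$ so small that Steps 1–3 apply, for small $\varepsilon$, to all pairs within $3r$ of $(K^\circ,T^\circ)$. When $T=T^\circ$, the restriction of $F_{3j-1}$ to $J$ does not depend on $K$. By (3.2) we can therefore fix $\varepsilon$ so that $|v^*(K,T^\circ)-\mathbf3|\le r$ for all these $K$.

For $0<\omega\le r$, let $K(u,\omega)$ be the closed $\omega$-neighborhood of $\{0\}\cup\Sigma(u)$. By Brouwer's theorem, $u\mapsto v^*(K(u,\omega),T^\circ)$ has a fixed point in the cube $|u-\mathbf3|\le r$. Approximate the corresponding pair closely from outside by a rational pair, and let $\omega\to0$ along a subsequence. We obtain rational pairs with
$$(K_n,T_n)\to(K_\infty,T^\circ),\qquad K_\infty=\{0\}\cup\Sigma(u),$$
$$v^{(n)}:=v^*(K_n,T_n)\to u=v^*(K_\infty,T^\circ),\qquad\Sigma(v^{(n)})\subset\operatorname{int}K_n.$$

If $r$ and $\varepsilon$ were chosen small enough, then *for the limit pair the zero set of $G_k$ is $K_\infty$ for every $k\ge14$*. Indeed $G_{13}$ vanishes on $K_\infty$. By (Z), later zero sets decrease and contain $K_\infty$, so it suffices to examine a zero $y=(v,s)$ of $G_{14}$. Being a zero of $G_{13}$, it either lies on $\Sigma(u)$ or has $s=0$.

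In the second case $G_{12}(y)=0$. At $s=0$ the limit (3.3) is $\sum A_j(v_j)$, so $v$ is close to $\{0,3\}^4$. But $\ell_{14}(y)$ lies in $\ell_{14}K_\infty$, which is close to $\{0\}\cup[14,20]$. This forces $v$ to be close to $0$. For $i\le12$, the only point of $\ell_iK_\infty$ near $0$ is $0$ itself. Hence $G_i(y)=0$ implies $\ell_i(y)=0$, and then $G_{i-1}(y)=0$ by (Z). Descending to $G_0$ gives $y=0$.

**Step 5: the later corrections.** Fix $k\ge14$ and use the pair $(K_n,T_n)$. Let $14\le i\le k$. If $a_i\in V$, the $i$th correction depends only on $v$. If $a_i\notin V$, then $\ell_i$ has a nonzero $s$-coefficient, and $F_i=M_i=0$ on the interval $\ell_i\Sigma(v^{(n)})$ by (Z).

So there is $\rho\in(0,\frac1{100}]$, independent of $n$, such that $G_k-G_{13}$ depends only on $v$ in the box $|v-v^{(n)}|\le\rho$, $s\in[\frac52,\frac{15}2]$. Thus (3.4) holds with $G_k$ in place of $G_{13}$ when $|v-v^{(n)}|\le\rho$. As $F=0$ near $\Sigma(v^{(n)})$, this proves (i). As $G_k\ge0$, it also gives
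$$G_k(v,s)\ge\tfrac1{10}|v-v^{(n)}|\quad\text{for }|v-v^{(n)}|\le\rho,\ s\in[\tfrac52,\tfrac72].\tag{3.5}$$

If $a_k\notin V$, choose a nondegenerate compact interval $I'\subset(\frac52,\frac72)$ such that $H=\ell_k(\{u\}\times I')$ omits $0$. For the limit pair, the zeros of $G_k$ in the slab $\ell_k\in H$ are just $\{u\}\times I'$. By locally uniform convergence and uniform quadratic growth, for large $n$ the function $G_k$ is bounded away from $0$ on the part of the slab outside the box in (3.5). Also $H\subset\ell_kK_n$ for large $n$. This proves (ii). ∎

## 4. Prescribing the first directions

We now make the method choose its first 14 directions in $\mathcal A$. Unmarked norms of functions are $L_1$ norms.

**Lemma 4.1.** *For positive integrable $f,g,\tilde f,\tilde g$ and $N>0$,*
$$\|gf_a/g_a-\tilde g\tilde f_a/\tilde g_a\|\le\|f-\tilde f\|+2N\|g-\tilde g\|+2\int_{\tilde f_a>N\tilde g_a}\tilde f_a.$$

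*Proof.* Let $D(t)\le2$ be the $L_1$ distance between the conditional densities of $g$ and $\tilde g$ given $a^Tx=t$. The left side is at most $\|f-\tilde f\|+\int\tilde f_aD$. The triangle inequality gives $\int\tilde g_aD\le2\|g-\tilde g\|$. Now split $\int\tilde f_aD$ according to whether $\tilde f_a\le N\tilde g_a$. ∎

Rotations act continuously on $L_1$, so the update is jointly continuous in $(f,g,a)$. Suppose that $g_0=\varphi$, that positive densities $f_n$ tend to a positive $f$ in $L_1$, that $E(f_n,\varphi)\to E(f,\varphi)<\infty$, and that the first $k$ directions converge. Each term on the right of (1.2) is lower semicontinuous, and their sum converges to the correct value. Hence *each $\delta_j$ converges to its value for the limiting data*. Taking $f_n=f$ shows in particular that exact runs exist.

Fix real trigonometric polynomials $\tau_\alpha$ that are dual, in $L_2(\varphi)$, to the monomials $x^\alpha$ of degree at most 2. They exist because the Fourier transforms of the $x^\alpha\varphi$ are linearly independent. Adding multiples of the $\varphi\tau_\alpha$ adjusts mass, mean and second moments at will.

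**Lemma 4.2.** *There are a standardized density $f^\circ=\varphi Q$, where $Q$ is a trigonometric polynomial with $\inf Q>0$, and $\eta\in(0,1)$, with the following property. If a positive density $f$ satisfies $\|f-f^\circ\|<\eta$ and $E(f,\varphi)<E(f^\circ,\varphi)+\eta$, then every run for $f$ from $\varphi$ with $\theta\ge1-\eta$ begins in $\mathcal A$.*

*Proof.* It suffices to arrange that all exact runs for $f^\circ$ begin in $\mathcal A$. For if no $\eta$ then worked, compactness and the continuity just proved would produce an exact run for $f^\circ$ beginning outside $\mathcal A$.

Choose pairwise nonparallel $(b_1,\dots,b_{14})\in\mathcal A$. For large $\lambda$ put $c_j=\cos(\lambda b_j^Tx)$ and
$$Q=1+\lambda^{-1}\sum_{j=1}^{14}2^{-j}c_j+O(\lambda e^{-\lambda^2/2}),$$
where the last term is the combination of the $\tau_\alpha$ that makes $\varphi Q$ a standardized density.

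Let $\Pi_a$ be conditional expectation given $a^Tx$ under $\varphi$, let $\|\cdot\|_2$ be the norm of $L_2(\varphi)$, and put $r_k=\lambda(f^\circ-g_k)/\varphi$. For $k\le14$, induction and Taylor expansion show that $r_k$ is uniformly bounded and that
$$r_k=r_{k-1}-\Pi_{a_k}r_{k-1}+O(1/\lambda),\qquad2\lambda^2E(f_a^\circ,(g_k)_a)=\|\Pi_ar_k\|_2^2+O(1/\lambda).$$
Moreover,
$$\Pi_ac_j=\gamma_j\cos(\lambda(a^Tb_j)a^Tx),\qquad\gamma_j=\exp\{-\lambda^2(1-(a^Tb_j)^2)/2\}.$$
Uniformly in $a$, the second largest $\gamma_j$ is $o(1)$, and $\|\Pi_ac_j\|_2^2=\gamma_j^2/2+o(1)$.

Suppose $r_{k-1}=\sum_{j\ge k}2^{-j}c_j+o(1)$ in $L_2(\varphi)$, as is true for $k=1$. Then
$$\|\Pi_ar_{k-1}\|_2^2=\tfrac12\max_{j\ge k}4^{-j}\gamma_j^2+o(1).$$
An optimal direction must have $\gamma_k\to1$. Hence $a_k\to\pm b_k$ and $\|c_k-\Pi_{a_k}c_k\|_2\to0$, which continues the induction. Signs of directions are immaterial, so any sufficiently large $\lambda$ will do. ∎

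## 5. Failure of uniform convergence

*Proof of Proposition 1.1.* **The density.** List the rational pairs as $(K_i,T_i)$, each occurring infinitely often. With $U(\cdot)$ denoting the uniform probability density on a set, put
$$\mu_i=R_i^{-5/2}\big[U(R_iK_i)+e^{-R_i^2}U(R_iT_i)\big].$$
Given $\eta'>0$ and $R_0=1$, choose $R_i\uparrow\infty$ so rapidly that $R_iK_i$ contains the supports of all earlier $\mu_l$, and
$$\int(1+|x|^2)\mu_i\le2^{-i}\min(\eta',e^{-R_{i-1}^3}).$$
Define
$$f=\varphi Q'+\varphi*\sum_i\mu_i,$$
where $Q'-Q=O(\eta')$ is the combination of the $\tau_\alpha$ that restores mass 1, mean 0 and covariance $I$.

For small $\eta'$ we have $\inf Q'>0$, and $f$ satisfies the hypotheses of Lemma 4.2. The entropy condition follows from convexity and $E(\varphi(\cdot-z),\varphi)=|z|^2/2$. Put $\theta_0=1-\eta$.

To find the Gaussian factor, let $\beta^2+\sigma^2=1$. Fourier transformation verifies that
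$$\varphi(x)e^{i\xi^Tx}=\big[\varphi_\beta(x)\,e^{\sigma^2|\xi|^2/(2\beta^2)}e^{i\xi^Tx/\beta^2}\big]*\varphi_\sigma.$$
Thus $\varphi Q'=(\varphi_\beta Q_\sigma)*\varphi_\sigma$, where $Q_\sigma(\beta^2x)\to Q'(x)$ uniformly as $\sigma\to0$. For small $\sigma$, the function $\bar f=\varphi_\beta Q_\sigma+\varphi_\beta*\sum\mu_i$ is therefore a density, and $f=\bar f*\varphi_\sigma$. In particular $f$ is bounded.

**Passage to the limiting procedure.** Take any run with $\theta\ge\theta_0$. It begins in $\mathcal A$. Fix $k\ge14$ and the pair $(K,T)$ supplied by Lemma 3.1. Let $i\to\infty$ through the indices of this pair, and write $R=R_i$. Constants below may depend on everything except $i$.

Obtain $\tilde f$ from $f$ by deleting the $\mu_l$ with $l>i$. Define $\tilde g_j$ by (1.1), using $\tilde f$, the start $\varphi$, and the directions of the given run. We claim that, for $j\le k$ and locally uniformly in $y$,
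$$\log\tilde f(Ry)=-R^2F(y)+O(\log R),\qquad\log\tilde g_j(Ry)=-R^2G_j(y)+O(\log R),\tag{5.1}$$
and that $\log(\tilde f/\varphi)$ and $\log(\tilde g_j/\varphi)$ have global Lipschitz constants $O(R)$.

For $\tilde f$, the upper bound holds because $RK$ contains $0$ and all earlier supports. For the lower bound, integrate over the points of $RK$, or of $RT$, within $1/R$ of a point nearest to $Ry$. The Lipschitz bound holds because $\tilde f/\varphi$ is $Q'$ plus a positive mixture of functions $e^{z^Tx}$ with $|z|=O(R)$.

For $\tilde g_j$ we use induction. A marginal, divided by the univariate normal density, is a Gaussian average of $\tilde g_j/\varphi$, so its logarithm inherits the Lipschitz bound. That bound also gives
$$\tilde g_j(Ry)\le R^C\exp\{-R^2(|y|^2/2-C|y|)\}.\tag{5.2}$$
Hence only a bounded range of $y$ matters in a hyperplane integral. Bound that integral above by volume times maximum, and below by the contribution of a ball of $y$-radius $R^{-2}$ about a minimizer of $G_j$. The two bounds agree up to powers of $R$. The same applies to $\tilde f$, and (1.1) completes the induction.

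These estimates imply $\int\tilde f_a^2/(\tilde g_j)_a\le e^{CR^2}$. Apply Lemma 4.1 with $N=\|g_{j-1}-\tilde g_{j-1}\|^{-1/2}$ (letting $N\to\infty$ if the norm vanishes), and use Markov's inequality on its last term:
$$\|g_j-\tilde g_j\|\le e^{-R^3}+e^{CR^2}\|g_{j-1}-\tilde g_{j-1}\|^{1/2}.$$
Consequently
$$\|f-\tilde f\|+\|g_k-\tilde g_k\|\le e^{-cR^3}.\tag{5.3}$$

**If $a_k\notin V$, then $g_k$ is unbounded.** The functions $\tilde g_k$ and $\tilde f$ give equal mass to the slab $\ell_k(x/R)\in H$. This mass is at least $cR^{-5/2}$, since $H\subset\ell_kK$ and $K$ is a finite union of balls. By Lemma 3.1(ii), (5.1) and (5.2), all of it, apart from an amount smaller than every power of $1/R$, lies in
$$\{Ry:\ |y|\le C,\ |v(y)-v^*|\le R^{-2}\log^2R\}.$$
This set has volume $O(R^5(R^{-2}\log^2R)^4)=O(R^{-3}\log^8R)$. By (5.3),
$$\operatorname{ess\,sup}g_k\ge cR^{1/2}/\log^8R\to\infty.$$

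**The ratio $f/g_k$ is not a function of $v$ alone.** Suppose it were, almost everywhere, and take $y,y'$ with $v(y)=v(y')$. On the unit balls about $Ry$ and $Ry'$, both $\tilde f$ and $\tilde g_k$ exceed $e^{-CR^2}$. By (5.3), the ratios $f/\tilde f$ and $g_k/\tilde g_k$ lie in $[1/2,2]$ there, outside a set of measure $o(1)$.

We can therefore choose $|z|\le1$ such that these bounds hold at both $Ry+z$ and $Ry'+z$, and $f/g_k$ takes the same value at the two points. Then (5.1) gives $(G_k-F)(y)=(G_k-F)(y')$ in the limit. This contradicts Lemma 3.1(i).

**Conclusion.** Suppose $g_n\to f$ uniformly. Then $g_n$ is eventually bounded, so there is $k\ge14$ with $a_n\in V$ for all $n>k$. Each $g_n/g_k$ is then a function of $v$ alone, and so is the limit $f/g_k$. We have just shown that this is impossible. ∎

## 6. Remaining questions

The gap noted in Section 1 also affects Huber's argument for $L_1$ convergence. I have proved that half of his assertion only under the growth condition of Proposition 2.4, and the counterexample does not refute it. The counterexample also uses five dimensions and an $\bar f$ of unbounded support. It does not decide uniform convergence in lower dimensions, or for the finite normal mixtures of Huber's Section 10.
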